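\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cd}{\mathcal{C}_d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of Incremental Input-to-State Practical Stability\\ with Invariance for Partially Unknown Second-Order Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental input-to-state practical stability ($\delta$-ISpS) bounds the distance between two trajectories by a decaying term, an input term and a constant. Sangeerth, Sundarsingh, Dey and Jagtap gave a controller for fully actuated second-order systems, based on a Gaussian process model and a barrier filter, that achieves $\delta$-ISpS and invariance of a compact set with high probability. In this paper, we prove their theorem without a Lyapunov function. We correct a misprint in the controller and make explicit that the barrier margin must cover the model error, that the error is bounded on the enlarged safe set, and that the conclusions hold for as long as trajectories exist. Invariance follows from one strict inequality at the boundary, and it already implies $\delta$-ISpS. Variation of constants then gives a decay rate, an input gain and an offset at least as good as the original ones. The proof allows all positive gains and an unbounded filter.
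\end{abstract}

\section{Introduction}

Incremental stability compares the solutions of a system with one another. Its input-to-state version is usually established through Lyapunov functions \cite{angeli}, and backstepping produces such functions when the model is known \cite{zamani}. When the drift is learned by a Gaussian process (GP), the model error leaves a residual term in these estimates. This motivated the notion of incremental input-to-state practical stability ($\delta$-ISpS) in \cite{backstepping}.

Sangeerth, Sundarsingh, Dey and Jagtap \cite{source} combined a GP-based linearizing feedback with a control barrier function (CBF) filter. Their main result \cite[Theorem 4.2]{source} states that, with high probability, the closed loop is $\delta$-ISpS and an enlarged safe set is invariant. Its proof uses an input-to-state safety theorem \cite{issf}, a Lyapunov criterion for $\delta$-ISpS, and a quadratic Lyapunov function whose derivative is estimated by repeated use of Young's inequality. We know of no other proof. The recent work \cite{followup} removes the residual term, again by a Lyapunov argument. It uses a different controller and needs an input matrix of full row rank, which excludes the second-order systems considered here.

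In this paper, we give a direct proof that needs none of those three ingredients. On the boundary of the enlarged safe set the barrier function is strictly increasing, so no trajectory can leave. That set is compact, and this alone gives $\delta$-ISpS. To obtain constants, we observe that the difference of two trajectories solves a stable linear equation. The argument works for all positive gains, and it needs no condition on the gradient of the barrier at the boundary. It also covers unbounded filters, for which the constant in the Lyapunov proof is infinite. Section~\ref{sec:case} shows that this happens in the case study of \cite{source}.

The printed theorem needs one misprint corrected and three points made precise: the size of the barrier margin, the domain of the error bound, and the meaning of the controller where its denominator vanishes. Remark~\ref{rem:reading} lists them. As in \cite{source}, existence of trajectories is not part of the conclusion. We also recover the explicit constants that appear inside the original proof, except for its transient prefactor, which is incorrect (Remark~\ref{rem:prefactor}).

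The tools are classical. The exit-time argument is the elementary strict case of Nagumo's condition (see \cite{blanchini}), the enlarged safe set comes from \cite{issf}, and the linear estimate is textbook material \cite{khalil}. The link between practical stability and bounded invariant sets is known in the non-incremental setting \cite{mironchenko}. To be self-contained, we also prove the GP error bound that \cite{source} imports from \cite{umlauft,srinivas}. There we use the operator estimate of \cite{abbasi} and, as in \cite{fiedler}, treat independent noise through a quadratic form.

\textbf{Notations:} We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $\norm{\cdot}_\infty$ for the essential supremum of a signal, and $\norm{\cdot}_k$ for the norm of the reproducing kernel Hilbert space (RKHS) of a kernel $k$. Gradients are row vectors, $I$ is an identity matrix or operator, $\mathcal I_d$ is the identity function, and $\ReLU(r)=\max\{r,0\}$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones \cite{khalil}. An extended class-$\mathcal K$ function is continuous and strictly increasing on an open interval containing $0$, and vanishes at $0$.

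\section{Incremental Input-to-State Practical Stability}

Let $\dot x=F(x,\upsilon)$ be a closed-loop system whose external inputs $\upsilon$ are measurable signals with values in a compact set $W$. A \emph{trajectory} is a locally absolutely continuous curve on an interval $[0,t_{\max})$, $t_{\max}\le\infty$, along which $F$ is defined and the equation holds for almost every $t$. Uniqueness is not required. A set is \emph{robustly forward invariant} if, under every input, every trajectory that starts in it stays in it.

\begin{definition}[$\delta$-ISpS \cite{source}]\label{def:isps}
The system is $\delta$-ISpS on a set $\mathcal C$ if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and $c>0$ such that any two trajectories $x,x'$ starting in $\mathcal C$, with inputs $\upsilon,\upsilon'$, satisfy
\begin{equation}\label{eq:isps}
\norm{x(t)-x'(t)}\le\beta(\norm{x(0)-x'(0)},t)+\gamma(\norm{\upsilon-\upsilon'}_\infty)+c
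\end{equation}
at all times at which both are defined.
\end{definition}

In \cite{source}, trajectories are taken to exist on $[0,\infty)$, and then \eqref{eq:isps} is the inequality required there.

\section{System Description and Preliminaries}

\subsection{Nonlinear System in Strict Feedback Form}

On an open set $O\subseteq\R^{2n}$, consider the system
\begin{equation}\label{eq:sys}
\dot x_1=x_2,\qquad \dot x_2=f(x)+g(x)u,
\end{equation}
where $x=(x_1,x_2)$ and $x_1,x_2,u\in\R^n$. The drift is learned on a compact training domain $\Omega\subset O$. The index $i$ always ranges over $1,\dots,n$.

\begin{assumption}\label{as:dyn}
The unknown drift $f$ is continuous. The matrix $g(x)$ is known and invertible at every $x\in O$.
\end{assumption}

\begin{assumption}\label{as:rkhs}
Each $k_i$ is a known continuous kernel on $O$ that does not vanish identically on $\Omega$, and $\norm{f_i}_{k_i}<\infty$ in the RKHS of $k_i$ over $\Omega$.
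\end{assumption}

\begin{assumption}\label{as:data}
The data are $x^{(j)}\in\Omega$ and $y^{(j)}=f(x^{(j)})+w^{(j)}$ for $j=1,\dots,N$. The noise vectors $w^{(j)}\sim\mathcal N(0,\rho_f^2I)$, $\rho_f>0$, are independent of one another and of the sample points.
\end{assumption}

We condition on the sample points throughout.

\subsection{Gaussian Process Models}

Let $K_i=[k_i(x^{(j)},x^{(l)})]_{j,l}$, $\bar k_i(x)=[k_i(x^{(j)},x)]_j$ and $y_i=[y_i^{(j)}]_j$. The posterior mean and variance are the continuous functions
\begin{equation}\label{eq:post}
\mu_i(x)=\bar k_i(x)^\top(K_i+\rho_f^2I)^{-1}y_i,\qquad
\rho_i^2(x)=k_i(x,x)-\bar k_i(x)^\top(K_i+\rho_f^2I)^{-1}\bar k_i(x).
\end{equation}
The maximum information gain $\Gamma_i>0$ is the maximum of $\frac12\log\det(I+\rho_f^{-2}K_i)$ over all choices of $N$ points in $\Omega$. For $\epsilon\in(0,1)$, put
\[
L=\log\frac{N+1}{\epsilon},\qquad
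\eta_i=\sqrt{2\norm{f_i}_{k_i}^2+300\,\Gamma_iL^3},\qquad
\bar\rho_i=\max_\Omega\rho_i,\qquad
\Delta=\norm{\eta}\,\norm{\bar\rho}.
\]
These are the constants of \cite{source}. We need its error bound with a strict inequality.

\begin{proposition}\label{prop:gp}
Under Assumptions \ref{as:dyn}--\ref{as:data}, with probability at least $(1-\epsilon)^n$,
\begin{equation}\label{eq:gp}
\norm{f(x)-\mu(x)}<\Delta\qquad\text{for all }x\in\Omega.
\end{equation}
\end{proposition}

\begin{proof}
Fix $i$ and drop it from the notation. Let $k_x=k(\cdot,x)$, and let $\Phi\psi=\rho_f^{-1}[\psi(x^{(j)})]_j$ be the sampling operator on the RKHS. Then $\Phi\Phi^*=\rho_f^{-2}K$ and $y/\rho_f=\Phi f+z$, where $z\sim\mathcal N(0,I)$. The operator $T=(I+\Phi^*\Phi)^{-1}$ satisfies $0\prec T\preceq I$, $T\Phi^*=\Phi^*(I+\Phi\Phi^*)^{-1}$ and $T=I-T\Phi^*\Phi$. Hence \eqref{eq:post} becomes
\[
\rho^2(x)=\langle k_x,Tk_x\rangle,\qquad f(x)-\mu(x)=\langle k_x,T(f-\Phi^*z)\rangle.
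\]
In particular $\bar\rho>0$. The Cauchy--Schwarz inequality for $\langle\cdot,T\cdot\rangle$ gives, for all $x\in\Omega$,
\[
|f(x)-\mu(x)|\le\bar\rho\,\bigl(\norm f_k+\sqrt Q\bigr),\qquad
Q:=\langle\Phi^*z,T\Phi^*z\rangle=\sum_{j=1}^N\frac{\nu_j}{1+\nu_j}\,\zeta_j^2 .
\]
Here $\nu_j\ge0$ are the eigenvalues of $\Phi\Phi^*$, and the standard normal variables $\zeta_j$ are the coordinates of $z$ in an orthonormal eigenbasis.

Since $\sum_j\nu_j/(1+\nu_j)\le\sum_j\log(1+\nu_j)\le2\Gamma$, the ratio $Q/(2\Gamma)$ is a convex combination of $0,\zeta_1^2,\dots,\zeta_N^2$. Jensen's inequality gives $\mathbb E\,e^{Q/(8\Gamma)}\le\mathbb E\,e^{\zeta_1^2/4}=\sqrt2$. By Markov's inequality, $\mathbb P(Q\ge8\Gamma L)\le\sqrt2\,e^{-L}\le\epsilon$. Outside this event,
\[
\bigl(\norm f_k+\sqrt Q\bigr)^2\le2\norm f_k^2+16\,\Gamma L<\eta^2,
\]
because $L>\log2$. Thus $|f_i-\mu_i|<\eta_i\bar\rho_i$ on $\Omega$ with probability at least $1-\epsilon$. These $n$ events are independent, and $\sum_i\eta_i^2\bar\rho_i^2\le\Delta^2$.
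\end{proof}

\subsection{Control Barrier Functions}

Let $h:O\to\R$ be continuously differentiable, and let $\alpha$ be an extended class-$\mathcal K$ function whose domain contains $h(O)$. For gains $\lambda_1,\lambda_2>0$, define
\begin{equation}\label{eq:phi}
A=\begin{bmatrix}0&I\\-\lambda_1\lambda_2I&-(\lambda_1+\lambda_2)I\end{bmatrix},\quad
B=\begin{bmatrix}0\\I\end{bmatrix},\quad
\begin{aligned}
\phi_0(x)&=\nabla h(x)Ax+\alpha(h(x)),\\
\phi_1(x)&=\nabla h(x)B=\nabla_{x_2}h(x).
\end{aligned}
\end{equation}
For $\upsilon\in W\subset\R^n$, the safety filter is the shortest vector $s$ with $\phi_0+\phi_1(\upsilon+s)\ge0$, namely
\begin{equation}\label{eq:filter}
s(x,\upsilon)=\frac{\ReLU\bigl(-\phi_0(x)-\phi_1(x)\upsilon\bigr)\,\phi_1(x)^\top}{\phi_1(x)\phi_1(x)^\top},
\end{equation}
with $s=0$ where $\phi_1=0$ and $\phi_0\ge0$. It is undefined only where $\phi_1=0$ and $\phi_0<0$. At such a point no input achieves $\dot h+\alpha(h)\ge0$, so the filter is defined wherever $h$ satisfies the CBF condition.

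\section{Incremental Stability with Safety}

We now state the assumption on the barrier and prove the main result.

\begin{assumption}\label{as:cbf}
The safe set is $X=\{x\in O: h(x)\ge0\}$, and $h$ is positive somewhere. With $\bar d:=\Delta\max_\Omega\norm{\phi_1}$, the function $\chi\in\mathcal K$ satisfies
\begin{equation}\label{eq:margin}
\alpha(-\chi(\bar d))\le-\bar d,
\end{equation}
and the enlarged set $\Cd=\{x\in O:h(x)\ge-\chi(\bar d)\}$ lies in the training domain $\Omega$.
\end{assumption}

The set $\Cd\supseteq X$ is closed in $\Omega$, hence compact. Moreover $\max_\Omega\norm{\phi_1}>0$: otherwise $h$ would keep a positive value along a whole line in an $x_2$-direction, and $X$ would be unbounded.

The eigenvalues of $A$ are $-\lambda_1$ and $-\lambda_2$. Fix any $\lambda$ with $0<\lambda<\min\{\lambda_1,\lambda_2\}$, and let $M$ and $G$ be the least constants such that
\begin{equation}\label{eq:MG}
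\norm{e^{At}}\le Me^{-\lambda t},\qquad
\Bigl\lVert\int_0^te^{A(t-\tau)}Bb(\tau)\,d\tau\Bigr\rVert\le G\norm b_\infty
\end{equation}
for all $t\ge0$ and all bounded measurable $b$. Then $0<G\le M/\lambda<\infty$. Finally, let $S\in[0,\infty]$ be the supremum of $\norm s$ over the points of $\Cd\times W$ at which $s$ is defined.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:dyn}--\ref{as:data} and \ref{as:cbf} hold, and let $\lambda_1,\lambda_2>0$. With probability at least $(1-\epsilon)^n$, the feedback
\begin{equation}\label{eq:law}
u=g(x)^{-1}\bigl[-\mu(x)-(\lambda_1+\lambda_2)x_2-\lambda_1\lambda_2x_1+\upsilon+s(x,\upsilon)\bigr]
\end{equation}
makes $\Cd$ robustly forward invariant and makes \eqref{eq:sys} $\delta$-ISpS on $\Cd$ with respect to $\upsilon$. In \eqref{eq:isps} one may take
\[
\beta(r,t)=Me^{-\lambda t}r,\qquad \gamma(r)=Gr,\qquad c=\min\{\diam\Cd,\ 2G(\Delta+S)\}.
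\]
\end{theorem}

\begin{proof}
We work on the event \eqref{eq:gp} and write $e=f-\mu$, so that $|\phi_1e|<\bar d$ on $\Omega$. The closed loop is
\begin{equation}\label{eq:cl}
\dot x=Ax+B\bigl(\upsilon+s(x,\upsilon)+e(x)\bigr).
\end{equation}

\emph{Invariance.} The filter satisfies $\phi_0+\phi_1(\upsilon+s)\ge0$. Hence, almost everywhere along a trajectory,
\begin{equation}\label{eq:hdot}
\dot h=\phi_0+\phi_1(\upsilon+s)-\alpha(h)+\phi_1e\ \ge\ -\alpha(h)+\phi_1e .
\end{equation}
Suppose that $x(0)\in\Cd$ and $x(t_1)\notin\Cd$. Let $t_0$ be the last time before $t_1$ with $x(t_0)\in\Cd$, so that $h(x(t_0))=-\chi(\bar d)$. By \eqref{eq:margin}, the right-hand side of \eqref{eq:hdot} is at least $\bar d+\phi_1e>0$ at $t_0$. It is continuous in $t$, so $h(x(t))$ increases just after $t_0$. This contradicts the choice of $t_0$.

\emph{Stability.} Two trajectories $x,x'$ that start in $\Cd$ stay there. Hence \eqref{eq:isps} holds with $c=\diam\Cd$ and any $\beta,\gamma$, which proves $\delta$-ISpS.

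For the second value of $c$, assume $S<\infty$. By \eqref{eq:cl}, the difference $\xi=x-x'$ satisfies $\dot\xi=A\xi+Bb$ with $\norm b_\infty\le\norm{\upsilon-\upsilon'}_\infty+2(\Delta+S)$. Variation of constants and \eqref{eq:MG} give
\[
\norm{\xi(t)}\le Me^{-\lambda t}\norm{\xi(0)}+G\norm{\upsilon-\upsilon'}_\infty+2G(\Delta+S).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:reading}
Theorem~\ref{thm:main} is \cite[Theorem 4.2]{source}, without its restrictions on the gains and read as follows.
\begin{enumerate}[(i)]
\item The printed $\phi_0$ contains $-\lambda_1x_1$ where the control law contains $-\lambda_1x_2$. The original proof treats the two as the same term. Formula \eqref{eq:phi} corrects this misprint.

\item The original statement leaves $\chi$ unspecified. Its proof sets $\chi=\mathcal I_d$ and appeals to \cite{issf}, where the margin is $\chi(r)=-\alpha^{-1}(-r)$ (see the proof of Theorem 1 there). Condition \eqref{eq:margin} admits that margin, and it admits $\mathcal I_d$ whenever $\alpha(-\bar d)\le-\bar d$. The two functions cannot be chosen independently. Where the filter is active, \eqref{eq:hdot} is an equality, so $h$ decreases at any such boundary point with $\phi_1e<\alpha(-\chi(\bar d))$.

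\item In \cite{source} the GP is trained on $\Cd$, which is the case $\Omega=\Cd$, but maxima and suprema are written over $X$. We take them over sets containing $\Cd$, since the bounds are used there.

\item The case $\phi_1=0$ is not discussed in \cite{source}, where trajectories are presupposed to exist for all time. Our theorem covers every trajectory for as long as it exists. If $s$ is defined and continuous near $\Cd\times W$, then Carath\'eodory's theorem and compactness of $\Cd$ give existence on $[0,\infty)$. One may also set $s=0$ at the remaining points with $\phi_1=0$, provided that $\nabla_{x_1}h(x)\,x_2\ge0$ there. Then $\dot h\ge0$ at those points, which is all that the exit-time argument needs.
\end{enumerate}
\end{remark}

The rest of this section is not needed for the theorem. It shows that the shorter proof loses nothing in the constants. For $\theta>0$, $\lambda_1>\frac12$ and $\lambda_2>2+\frac1{2\theta}$, the Lyapunov computation in \cite{source} leads to
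\[
\kappa=2\min\bigl\{\lambda_1-\tfrac12,\ \lambda_2-2-\tfrac1{2\theta}\bigr\},\qquad \tilde c=\Delta^2+2\theta S^2,
\]
and from these to the decay rate $\kappa/2$, the input gain $\sqrt{3/\kappa}$ and the offset $\sqrt{6\tilde c/\kappa}$.

\begin{proposition}\label{prop:const}
The constants in Theorem~\ref{thm:main} satisfy
\begin{equation}\label{eq:explicit}
M\le1+\frac{\sqrt{(1+\lambda_1^2)(1+\lambda_2^2)}}{\lambda_2-\lambda},\qquad
G^2\le\frac1{(\lambda_1\lambda_2)^2}+\frac4{(\lambda_1+\lambda_2)^2}.
\end{equation}
If $\theta>0$, $\lambda_1>\frac12$ and $\lambda_2>2+\frac1{2\theta}$, then $\lambda=\kappa/2$ is admissible, $G\le\sqrt{5/(4\kappa)}$ and $c\le\sqrt{5\tilde c/\kappa}$.
\end{proposition}

\begin{proof}
Let $H(t)=\int_0^te^{-\lambda_1(t-\tau)-\lambda_2\tau}d\tau$. Since $(A+\lambda_1I)(A+\lambda_2I)=0$, differentiation shows that
\[
e^{At}=e^{-\lambda_1t}I+H(t)(A+\lambda_1I),\qquad e^{At}B=\begin{bmatrix}H(t)I\\ \dot H(t)I\end{bmatrix}.
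\]
The bound on $M$ follows from $H(t)\le e^{-\lambda t}/(\lambda_2-\lambda)$ and $\norm{A+\lambda_1I}^2=(1+\lambda_1^2)(1+\lambda_2^2)$.

Next, $H$ is positive for $t>0$ and solves $\ddot H+(\lambda_1+\lambda_2)\dot H+\lambda_1\lambda_2H=0$ with $H(0)=0$ and $\dot H(0)=1$. Every critical point is therefore a strict maximum, so $H$ rises to a single peak at some $t_*$ and then decreases to $0$. Integrating the equation over $[0,\infty)$ and over $[0,t_*]$ gives
\[
\int_0^\infty H\,dt=\frac1{\lambda_1\lambda_2},\qquad \int_0^\infty|\dot H|\,dt=2H(t_*)\le\frac2{\lambda_1+\lambda_2}.
\]
Estimating the two blocks of the integral in \eqref{eq:MG} separately gives the bound on $G$.

For the last claim, $\kappa/2<\min\{\lambda_1,\lambda_2\}$ by definition. Put $m=1+\frac1{2\theta}$. Then $\kappa\le2\lambda_1-1\le\lambda_1^2$, $4m\le4(\lambda_2-1)\le\lambda_2^2$ and $m+\kappa\le\lambda_1+\lambda_2$. Hence $4m\kappa$ is at most both $(\lambda_1\lambda_2)^2$ and $(\lambda_1+\lambda_2)^2$, and \eqref{eq:explicit} yields $4m\kappa G^2\le5$. This bounds $G$, as $m\ge1$. By Cauchy--Schwarz, $(\Delta+S)^2\le m\tilde c$, so $c^2\le4G^2m\tilde c\le5\tilde c/\kappa$.
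\end{proof}

\begin{remark}\label{rem:prefactor}
In place of $M$, the proof in \cite{source} has the prefactor $\sqrt{6\max\{\frac12+\lambda_1^2,1\}}$. It is derived from the inequality $\norm{\xi_1}^2+\norm{\xi_2+\lambda_1\xi_1}^2\ge\norm\xi^2$, which fails for $\xi_2=-\lambda_1\xi_1\ne0$.

The resulting estimate is false as well. Take $n=1$, $f=0$, $g=1$, $k\equiv1$, $W=\{0\}$, $\alpha=\chi=\mathcal I_d$, $\lambda_1=\lambda_2=100$ and $\theta=\frac12$, so that $\kappa/2=97$. Let $h=R^2-x^\top Px$ with $P\succ0$ and $A^\top P+PA\preceq-P$, and let $\Omega$ be a large enough ellipse. Then $\phi_0\ge R^2$, so $s\equiv0$. Also $\mu$ is constant and $\tilde c$ does not depend on $R$. Thus $\xi(t)=e^{At}\xi(0)$, and $\xi(0)=(r,0)$ with $r>0$ gives $|\xi_2(t)|=10^4te^{-100t}r$. At $t=\frac13$ this exceeds $1200\,e^{-\kappa t/2}r$, whereas the printed prefactor is below $245$. Taking $r$ and $R$ large violates the estimate. The statement of the theorem in \cite{source} is unaffected, since it specifies no prefactor.
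\end{remark}

\section{Case Study: Two-Link Manipulator}\label{sec:case}

We evaluate the constants for the manipulator of \cite[Section 5]{source}. There $n=2$, $\lambda_1=1.5$, $\lambda_2=503$, $\theta=0.001$ and
\[
h(x)=1-\bigl\lVert\bigl(\tfrac2\pi x_1,\,5x_2\bigr)\bigr\rVert_{\ell^{20}} .
\]
This function can be smoothed near the origin without changing anything below. Its derivative $\phi_1$ vanishes only when $x_2=0$, so the extension in Remark~\ref{rem:reading}(iv) applies. Here $\kappa=2$. With $\lambda=1$, \eqref{eq:explicit} gives $M<2.81$ and $G<0.0042$. The corresponding formulas of \cite{source} give about $4.06$ and $1.22$.

The filter is unbounded in this example. At the points $x_1=\bigl(\frac\pi2(1-r^{20})^{1/20},0\bigr)$, $x_2=(r/5,0)$ we have $h=0$ and, as $r\downarrow0$,
\[
\norm{\phi_1}=5r^{19},\qquad \phi_0+\phi_1\upsilon=-\frac{2r}{5\pi}+O(r^{19}),\qquad \norm s\sim\frac2{25\pi}\,r^{-18}.
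\]
Hence $S=\tilde c=\infty$, even if the supremum is restricted to $X$, and the Lyapunov estimate gives no finite offset.

The offset of Theorem~\ref{thm:main} remains finite. By homogeneity $\Cd=(1+\chi(\bar d))X$, and H\"older's inequality gives $\diam X\le2\norm{(\frac\pi2,\frac\pi2,\frac15,\frac15)}_{\ell^{20/9}}<4.32$. Also $\norm{\phi_1}\le5$. Suppose that $\alpha=\chi=\mathcal I_d$ and that the value $\Delta=0.19$ reported in \cite{source} is valid on the training domain. Then $\bar d\le0.95$ and $c<8.43$, which is below the offset $8.6$ reported there.

\section{Conclusion}

We have proved the invariance and $\delta$-ISpS theorem of \cite{source}, read as in Remark~\ref{rem:reading}, from one differential inequality and compactness. The proof holds for all positive gains and needs no bound on the filter. It also shows that, on a compact invariant set, the content of $\delta$-ISpS lies in the size of its constants. For this controller, variation of constants gives a decay rate, an input gain and an offset at least as good as those of the Lyapunov argument.

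\end{document}
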